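# ON THE VALUE OF REPEATED MULTI-STAGE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**A zero-sum game with lexicographically ordered vector payoffs need not have a value. We show that its undiscounted infinite repetition has one, if the strategy sets are compact and convex and the finitely many payoff components are bounded, semicontinuous and concave-convex. The value is found by solving each component on the saddle points of the preceding ones.**

**By the same method, every finite $N$-person game with lexicographic preferences, repeated without discounting and with observed actions, has a perfect equilibrium, and its equilibrium payoffs are determined. For every finite zero-sum stochastic game and initial state there is a vector that the first player secures almost surely and the second with positive probability. An example shows that the probabilities of securing a given vector need not be complementary.**

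## 1. Introduction.

Let $X$ and $Y$ be nonempty sets and

$$F=(f_1,\dots,f_k):X\times Y\longrightarrow \mathbf R^k$$

a vector payoff. Write $u\succ v$ if the first nonzero component of $u-v$ is positive, and $u\succeq v$ if $u\succ v$ or $u=v$. Player 1 chooses $x$ and wants $F(x,y)$ to be large in this lexicographic order. Player 2 chooses $y$ and wants it to be small. The following definition applies whenever the saddle points in it exist.

DEFINITION 1. Put $X_0=X$, $Y_0=Y$. For $j=1,\dots,k$ let $X_j\times Y_j$ be the set of saddle points of $f_j$ on $X_{j-1}\times Y_{j-1}$, and $v_j$ the saddle value. The vector $v=(v_1,\dots,v_k)$ is the *multi-stage value* of $(X,Y,F)$.

For $k=2$ this is the problem of Hartung [11], who recommends its solutions to cautious players and approximates them by saddle points of $f_1+rf_2$, $r\to+0$. For recent work on their computation see [6]. We ask whether a player can enforce $v$.

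In a single play he cannot: the minimax theorem fails for lexicographic payoffs (Fishburn [9]). Take

$$X=Y=[-1,1],\qquad F(x,y)=(xy,\;y).\tag{1}$$

Here $v=(0,0)$. But $x=0$ is answered by $y=-1$, with payoff $(0,-1)$, and any $x\neq0$ by $y=-x$, with a negative first component. Finite or discounted repetition does not help. Player 2 takes $-1$ as long as his opponent's strategy prescribes $0$, answers the first $x\ne0$ by $-x$, and takes $0$ afterwards.

DEFINITION 2. In the *repeated game* the players choose $x_n,y_n$ at dates $n=1,2,\dots$, knowing the earlier choices. Put $\bar F_n=n^{-1}\sum_{t\le n}F(x_t,y_t)$. Player 1 *secures* $w$ if he has a strategy under which, whatever player 2 does, every cluster point of $\{\bar F_n\}$ is $\succeq w$. For player 2, replace $\succeq$ by $\preceq$. A vector secured by both players is the *value*.

There is at most one value, since the two strategies can be played against each other. We show that for concave-convex payoffs on compact convex sets it exists and equals $v$ (§3). For repeated finite $N$-person games we obtain an existence theorem and a perfect folk theorem (§4). By Hausner [12], every complete and transitive preference among lotteries on a finite set that satisfies the independence axiom is lexicographic in this sense. So in undiscounted repeated games the theorems of von Neumann and Nash need no continuity axiom. Stochastic games are treated in §§5 and 6.

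Earlier positive results allow nonstandard probabilities (Skala [21]) or assume that the players move in turn ([4], [8]). The general theory of repeated games with tail payoffs (e.g., Flesch and Solan [10]) concerns real-valued evaluations, and no real function represents $\succeq$ when $k\ge2$. Blackwell's approachability theorem [3] concerns closed sets, and the closure of $\{u\mid u\succeq v\}$ is the half-space $u_1\ge v_1$, which retains only the first stage.

Our main step is to construct a closed convex set *inside* $\{u\mid u\succeq v\}$ that can still be approached. The resulting algorithm solves at each date a scalar problem $(X,Y,\sum_j\theta_jf_j)$, as in [11], but takes the weights from the payoffs received so far.

## 2. A feedback algorithm for the general problem.

Let $\mathbf R^k_+$ be the nonnegative orthant and $\mathbf 1$ a vector of ones. A sequence *approaches* a set if its distance from the set tends to zero.

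DEFINITION 3.

(a) Let $V:\mathbf R^k_+\to\mathbf R$ be Lipschitz and positively homogeneous. If $k=1$, then $V$ is called *regular*, and $\operatorname{lex}V:=V(1)$. If $k>1$, then $V$ is *regular* provided that

$$V'(\eta):=\lim_{r\to+0}\frac{V(1,r\eta)-V(1,0)}{r}$$

exists for all $\eta\in\mathbf R^{k-1}_+$, and that $V'$, which is again Lipschitz and positively homogeneous, is regular. In this case $\operatorname{lex}V:=(V(1,0),\operatorname{lex}V')$.

(b) A *target above* $w$ is a set $K+\mathbf R^k_+$, where $K$ is nonempty, compact and convex and all its points are $\succeq w$. A *target below* $w$ is the negative of a target above $-w$.

The vector $\operatorname{lex}V$ is a lexicographic derivative in the sense of Nesterov [18].

A target above $w$ is closed and convex, and all its points are $\succeq w$. Hence a sequence that approaches it has only cluster points $\succeq w$. If uniformly bounded random vectors approach it almost surely, so do their expectations, because the distance function is convex.

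LEMMA 1.

(i) *A semialgebraic, Lipschitz and positively homogeneous function on $\mathbf R^k_+$ is regular.*

(ii) *If $V$ is regular, so is $-V$, and $\operatorname{lex}(-V)=-\operatorname{lex}V$.*

(iii) *If $V^1,\dots,V^p$ are regular, so is $V=\min_\alpha V^\alpha$, and $\operatorname{lex}V$ is the lexicographic minimum of the vectors $\operatorname{lex}V^\alpha$.*

*Proof.* Use induction on $k$. A bounded semialgebraic function of one variable has one-sided limits, and a set defined from semialgebraic sets by a first-order formula is semialgebraic (see [5]). So in (i) the function $V'$ exists and is semialgebraic. Statement (ii) is immediate. In (iii), only those $\alpha$ with $V^\alpha(1,0)=V(1,0)$ matter near $(1,0)$, and $V'$ is the minimum of the corresponding $(V^\alpha)'$. ∎

LEMMA 2. *Let $V$ be regular and $w=\operatorname{lex}V$. Then there are a target $D^+$ above $w$ and a target $D^-$ below $w$ such that*

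$$\min_{u\in D^+}\langle\theta,u\rangle\;\le\;V(\theta)\;\le\;\max_{u\in D^-}\langle\theta,u\rangle\qquad\text{for all }\theta\in\mathbf R^k_+ .\tag{2}$$

*Proof.* By Lemma 1 (ii) it suffices to find $D^+$. We construct a compact set $C\subset\{u\mid u\succeq w\}$ such that for each $\theta\in\mathbf R^k_+$ some $u\in C$ satisfies $\langle\theta,u\rangle\le V(\theta)$. Since $\{u\mid u\succeq w\}$ is convex, we can then take $D^+=\operatorname{conv}C+\mathbf R^k_+$.

For $k=1$ take $C=\{w\}$. Let $k>1$, and let $C'$ be such a set for $V'$. Denote by $\Sigma$ the set of $\eta\in\mathbf R^{k-1}_+$ with component sum $1$, and by $L$ a Lipschitz constant of $V$ in the $\ell^1$-norm. Put

$$\omega(r):=\max_{\eta\in\Sigma}\left|\frac{V(1,r\eta)-w_1}{r}-V'(\eta)\right|\quad(0<r\le1),\qquad\omega(0):=0 .$$

The difference quotients are $L$-Lipschitz in $\eta$ and converge pointwise, hence uniformly on $\Sigma$. So $\omega$ is continuous on $[0,1]$. With $B:=|w_1|+1+2L$ define

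$$C:=\bigl\{\bigl(w_1+r^2,\;u'-(r+\omega(r))\mathbf 1\bigr)\;\big|\;0\le r\le1,\ u'\in C'\bigr\}\;\cup\;\{(w_1+1,\,-B\mathbf 1)\}.$$

This set is compact. Each of its points either has first component greater than $w_1$ or has the form $(w_1,u')$ with $u'\succeq\operatorname{lex}V'$. Thus all its points are $\succeq w$.

Every $\theta\neq0$ is a positive multiple of $(1,r\eta)$ or of $(r,\eta)$, with $0\le r\le1$ and $\eta\in\Sigma$. For $\theta=(1,r\eta)$ choose $u'\in C'$ with $\langle\eta,u'\rangle\le V'(\eta)$. The point $u\in C$ belonging to $r$ and $u'$ gives

$$\langle\theta,u\rangle=w_1+r^2+r\langle\eta,u'\rangle-r(r+\omega(r))\le w_1+rV'(\eta)-r\omega(r)\le V(\theta).$$

For $\theta=(r,\eta)$ the last point of $C$ gives $\langle\theta,u\rangle\le|w_1|+1-B=-2L\le V(\theta)$. ∎

Let $D$ be a target above $w$, let $\pi(z)$ be the point of $D$ nearest to $z$ in the Euclidean norm, and put $\theta(z):=\pi(z)-z$. Since $\langle\theta(z),u-\pi(z)\rangle\ge0$ for all $u\in D$, we have

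$$\theta(z)\in\mathbf R^k_+,\qquad\langle\theta(z),\pi(z)\rangle=\min_{u\in D}\langle\theta(z),u\rangle .$$

The algorithm uses the weights $\theta(z)$ when the average payoff is $z$. The next lemma is Blackwell's argument [3], in the form that we need.

LEMMA 3. *Let $\ell_m=1$ for all $m$, or $\ell_m=m$ for all $m$, and put $T_m=\ell_1+\dots+\ell_m$. Let $z_1,z_2,\dots$ be uniformly bounded random vectors adapted to a filtration $\{\mathcal F_m\}$, and put*

$$\bar z_m=T_m^{-1}\sum_{t\le m}\ell_tz_t,\qquad\theta_m=\theta(\bar z_m).$$

*Suppose that, for some real numbers $\varepsilon_m\to0$,*

$$\mathbf E\bigl[\langle\theta_m,z_{m+1}\rangle\mid\mathcal F_m\bigr]\ge\min_{u\in D}\langle\theta_m,u\rangle-\varepsilon_m .\tag{3}$$

*Then $\{\bar z_m\}$ approaches $D$ almost surely. If the $z_m$ are not random, $\ell_m=1$ and $\varepsilon_m=0$, then $\operatorname{dist}(\bar z_m,D)\le c/\sqrt m$, where $c$ depends only on $D$ and the bound for the $z_m$.*

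*Proof.* Put $\pi_m=\pi(\bar z_m)$ and $d_m=T_m\operatorname{dist}(\bar z_m,D)$. The $\pi_m$ and $\theta_m$ are uniformly bounded, and

$$T_{m+1}(\bar z_{m+1}-\pi_m)=-T_m\theta_m+\ell_{m+1}(z_{m+1}-\pi_m).$$

Hence, with a constant $c_0$,

$$d_{m+1}^2\le d_m^2-2T_m\ell_{m+1}\langle\theta_m,z_{m+1}-\pi_m\rangle+c_0\ell_{m+1}^2 .$$

Let $\xi_{m+1}$ be the left side of (3) minus $\langle\theta_m,z_{m+1}\rangle$. These are bounded martingale differences, and summation gives

$$d_n^2\le d_1^2+2\sum_{m<n}T_m\ell_{m+1}(\varepsilon_m+\xi_{m+1})+c_0\sum_{m<n}\ell_{m+1}^2 .\tag{4}$$

The last sum is $o(T_n^2)$. So is the sum involving $\varepsilon_m$, because $2\sum_{m<n}T_m\ell_{m+1}\le T_n^2$.

Since $T_m\ell_{m+1}/T_{m+1}^2=O(1/m)$, the series $\sum T_m\ell_{m+1}\xi_{m+1}/T_{m+1}^2$ is a martingale bounded in $L^2$ and converges almost surely. By Kronecker's lemma the sum involving $\xi_{m+1}$ in (4) is also $o(T_n^2)$. Thus $d_n/T_n\to0$. In the nonrandom case (4) gives $d_n^2\le d_1^2+c_0n$. ∎

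It is enough to have (3) from some fixed index on, since finitely many $\varepsilon_m$ may be enlarged. For a target below $w$ we apply the lemma to $-D$ and $-z_m$. Then $\theta(z)=z-\pi(z)\in\mathbf R^k_+$, and the left side of (3) has to be at most $\max_{u\in D}\langle\theta_m,u\rangle+\varepsilon_m$.

## 3. The minimax theorem for repeated games.

THEOREM 1. *Suppose that*

(i) *$X$ and $Y$ are nonempty compact convex subsets of real Hausdorff topological vector spaces,*

(ii) *each $f_j$ is bounded, concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$.*

*Then*

(iii) *the multi-stage value $v$ exists and is the value of the repeated game,*

(iv) *there are a target $D^+$ above $v$, a constant $c$ and a strategy of player 1 such that $\operatorname{dist}(\bar F_n,D^+)\le c/\sqrt n$ for all $n$ and all choices of player 2. The corresponding statement holds for player 2 and a target below $v$.*

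*Proof.* By Sion's theorem [20], a function with the properties (ii) has a saddle point on sets with the properties (i). The two sets of saddle point components again satisfy (i). So all $X_j$, $Y_j$ and $v_j$ exist.

We use Hartung's Theorem 1 (viii) in [11], which for matrix games goes back to Mills [15]. It gives, for functions $f,g$ satisfying (ii) on sets satisfying (i),

$$\lim_{r\to+0}\frac{\operatorname{val}(f+rg)-\operatorname{val}f}{r}=\operatorname{val}\bigl(g\,|\,X_f\times Y_f\bigr),\tag{5}$$

where $X_f\times Y_f$ is the set of saddle points of $f$.

For $0\le j<k$ and $\eta=(\eta_{j+1},\dots,\eta_k)\ge0$, let $V_j(\eta)$ be the saddle value of $\sum_{i>j}\eta_if_i$ on $X_j\times Y_j$. This function is positively homogeneous, and it is Lipschitz because the $f_i$ are bounded. Its value at the first unit vector is $v_{j+1}$, and (5) says that $V_j'=V_{j+1}$ for $j<k-1$. Thus $V:=V_0$ is regular and $\operatorname{lex}V=v$.

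Take $D=D^+$ from Lemma 2. Player 1 begins arbitrarily. At date $n+1$ he computes $\theta_n=\theta(\bar F_n)$ and takes for $x_{n+1}$ the first component of a saddle point of $\langle\theta_n,F\rangle$. For every $y_{n+1}$,

$$\langle\theta_n,F(x_{n+1},y_{n+1})\rangle\ge V(\theta_n)\ge\min_{u\in D^+}\langle\theta_n,u\rangle .$$

Lemma 3 gives (iv) for player 1. Player 2 proceeds in the same way with $D^-$. Statement (iii) follows from (iv). ∎

The strategy needs only the payoff vectors received, not the opponent's choices. Its weights cannot in general be replaced by a prescribed null sequence. In (1), the optimal choice for $f_1+r_nf_2$ is $x_n=-r_n$ for $r_n\le1$, and if $r_n\to0$ the constant reply $y_n=-1$ gives $\bar F_n\to(0,-1)$.

## 4. Equilibrium points of repeated $N$-person games.

Let the players $i=1,\dots,N$ have finite action sets $A^i$ and payoffs $g^i:A\to\mathbf R^k$, where $A=\prod_iA^i$. Each player orders his own payoff vectors lexicographically. The game is repeated, all actions are observed, and the players use behaviour strategies. We write $g=(g^1,\dots,g^N)$ and denote the average payoffs by $\bar g^i_n$.

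The lexicographic minmax payoffs of the single play are not the right levels of individual rationality. In (1), which is the mixed extension of a $2\times2$ game, they would require both $F\succeq(0,0)$ and $F\preceq(0,-1)$. Instead put

$$V^i(\theta):=\min_y\;\max_{a^i\in A^i}\;\langle\theta,g^i(a^i,y)\rangle,\qquad\theta\in\mathbf R^k_+,\tag{6}$$

where $y$ runs through the independent mixed actions of the other players. This function is semialgebraic, Lipschitz and positively homogeneous. By Lemma 1 we may define

$$w^i:=\operatorname{lex}V^i,\qquad E:=\{u\in\operatorname{conv}g(A)\mid u^i\succeq w^i\text{ for all }i\}.$$

For $N=2$, the proof of Theorem 1 shows that $w^i$ is the multi-stage value of the zero-sum game in which player $i$ maximizes $g^i$.

THEOREM 2. *For every such game the following hold.*

(i) *$E$ is not empty.*

(ii) *For each $u\in E$ there are a strategy profile $\sigma$ and targets $D^i$ below $u^i$ with two properties after every finite history. If all players follow $\sigma$, the average payoffs converge almost surely to $u$. If all players except $i$ follow $\sigma$, then $\{\bar g^i_n\}$ approaches $D^i$ almost surely, whatever strategy $i$ uses.*

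(iii) *If the expected average payoffs under some profile converge to $u\notin E$, then some player $i$ with $w^i\succ u^i$ has a deviation under which $\{\bar g^i_n\}$ almost surely approaches a target above $w^i$.*

Thus $E$ is the set of equilibrium payoffs and also the set of perfect equilibrium payoffs. It makes no difference whether a deviation is judged by its least or its greatest cluster point, along the play or in expectation. For $k=1$ this is the folk theorem of Aumann and Shapley [1], whose device of finite punishments we use.

*Proof.* Let $D^{i+}$ and $D^{i-}$ be the targets of Lemma 2 for $V^i$.

(i) We show that $\operatorname{conv}g(A)$ meets $\prod_iD^{i+}$. Otherwise these closed convex sets, the first of which is compact, can be strictly separated. So there are $\theta^1,\dots,\theta^N$ with

$$\sum_i\langle\theta^i,u^i\rangle<\sum_i\inf_{z\in D^{i+}}\langle\theta^i,z\rangle\qquad\text{for all }u\in\operatorname{conv}g(A).\tag{7}$$

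The infima are finite, so $\theta^i\in\mathbf R^k_+$. By (2) the right side is at most $\sum_iV^i(\theta^i)$.

The finite game with the real payoffs $\langle\theta^i,g^i\rangle$ has a mixed equilibrium (Nash [17]). Its expected vector payoff $u$ lies in $\operatorname{conv}g(A)$. Each player uses a best reply to independent mixed actions, so $\langle\theta^i,u^i\rangle\ge V^i(\theta^i)$ for all $i$. This contradicts (7).

(ii) Write $D^{i-}=K^i-\mathbf R^k_+$ and put

$$D^i:=\operatorname{conv}(K^i\cup\{u^i\})-\mathbf R^k_+ .$$

Since $w^i\preceq u^i$, this is a target below $u^i$. It contains $u^i$ and $D^{i-}$. Choose a sequence $a(1),a(2),\dots$ in $A$ whose average payoffs converge to $u$.

Each date is either *normal* or *$i$-punitive* for some $i$, according to the preceding history. The first date is normal. At a normal date $\sigma$ prescribes $a(m+1)$, where $m$ is the number of earlier normal dates without a deviation. If nobody deviates, the next date is normal. If somebody deviates at the normal date $n$, and $i$ is the least index of a deviator, then the next $n$ dates are $i$-punitive and the date after them is normal.

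Let $z^i_n$ be the payoff of player $i$ at date $n$ if that date is $i$-punitive, and $z^i_n:=u^i$ otherwise. Let $\theta^i_n$ be the weight vector belonging to the average $\bar z^i_n$ and the target $D^i$. If date $n+1$ is $i$-punitive, the other players use a minimizing $y$ in (6) for $\theta^i_n$, and player $i$ is prescribed an arbitrary fixed action.

Fix a finite history. If everybody follows $\sigma$ after it, all dates are eventually normal and without deviation, so the averages converge to $u$.

Now let all players except $i$ follow $\sigma$ after the history. The conditional expectation of $\langle\theta^i_n,z^i_{n+1}\rangle$ is at most $V^i(\theta^i_n)$ at an $i$-punitive date, and equals $\langle\theta^i_n,u^i\rangle$ at any other date. Both numbers are at most $\max_{z\in D^i}\langle\theta^i_n,z\rangle$. By Lemma 3, $\{\bar z^i_n\}$ approaches $D^i$ almost surely.

It remains to compare $n\bar g^i_n$ with $n\bar z^i_n$. Their difference comes from three kinds of dates.

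- Normal dates without deviation contribute $\sum_{m\le M}(g^i(a(m))-u^i)$ for some $M\le n$. This is $o(n)$.
- Normal dates with a deviation number $O(\log n)$, because each is more than twice the preceding one.
- Only finitely many dates are $j$-punitive with $j\neq i$.

So $\bar g^i_n-\bar z^i_n\to0$, which proves (ii).

(iii) The limit $u$ lies in $\operatorname{conv}g(A)$, so $w^i\succ u^i$ for some $i$. After each history the given strategies of the other players determine independent mixed actions $y$. Let player $i$ take a best reply to $y$ for the payoff $\langle\theta_n,g^i\rangle$, where $\theta_n$ belongs to $\bar g^i_n$ and the target $D^{i+}$. This earns at least $V^i(\theta_n)$ in conditional expectation, so (2) and Lemma 3 apply. ∎

## 5. Stochastic games with lexicographic payoffs.

A finite zero-sum stochastic game $\Gamma$ has a finite state set $S$, finite action sets $A(s)$ and $B(s)$, payoffs $g(s,a,b)\in\mathbf R^k$ and transition probabilities $q(s'\mid s,a,b)$. The players move simultaneously and observe states and actions. Again $\bar g_n$ denotes the average payoff.

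For the real payoff $\langle\theta,g\rangle$, let $v_n(s,\theta)$ be the value of the average over $n$ dates and $v_\lambda(s,\theta)$ the normalized $\lambda$-discounted value. By Shapley [19], $v_\lambda$ is the unique solution of

$$v_\lambda(s)=\operatorname{val}\Bigl[\lambda\langle\theta,g(s,a,b)\rangle+(1-\lambda)\sum_{s'}q(s'\mid s,a,b)\,v_\lambda(s')\Bigr].\tag{8}$$

So it is semialgebraic in $(\lambda,\theta)$. By Bewley and Kohlberg [2], $\lim_{n\to\infty}v_n$ and $\lim_{\lambda\to+0}v_\lambda$ exist and are equal. Their common value $V(s,\theta)$ is therefore semialgebraic in $\theta$. All these functions are positively homogeneous in $\theta$ and have a common Lipschitz constant. By Lemma 1 we may put

$$w(\Gamma):=\operatorname{lex}\,\min_{s\in S}V(s,\cdot).$$

DEFINITION 4. A nonempty set $R\subset S$ is a *1-trap* if at each of its states player 1 has an action that surely keeps the state in $R$, whatever player 2 does. $\Gamma^R$ is the game on $R$ in which player 1 is restricted to such actions. A *2-trap* $Q$ and the game $\Gamma_Q$ are defined in the same way for player 2.

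LEMMA 4. *Player 1 has a strategy under which, from every state and against every strategy, $\{\bar g_n\}$ almost surely approaches a target above $w(\Gamma)$. There is a 2-trap $Q$ from whose states player 2 can do the same with a target below $w(\Gamma)$.*

*Proof.* We play in blocks, as is usual for approachability in stochastic games (cf. Milman [16]). Take $D^+$ from Lemma 2 for $\min_sV(s,\cdot)$. Divide time into blocks of lengths $1,2,3,\dots$, and let $z_m$ be the average payoff in block $m$. In block $m+1$ player 1 uses an optimal strategy of the game with $m+1$ dates and payoff $\langle\theta_m,g\rangle$.

The $\theta_m$ are bounded, and $v_n\to V$ uniformly on bounded sets of $\theta$ because of the common Lipschitz constant. So (3) holds with $\ell_m=m$. Lemma 3 gives the assertion at the ends of the blocks. Since $\ell_{m+1}/T_m\to0$, it holds along all dates.

Exchange the players and replace $g$ by $-g$. It follows that in $\Gamma_Q$, whose limit value we denote by $V_Q$, player 2 can approach a target below $\operatorname{lex}\max_{s\in Q}V_Q(s,\cdot)$. By Lemma 1 (iii) it now suffices to prove

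$$\min_{s\in S}V(s,\theta)=\min_Q\;\max_{s\in Q}V_Q(s,\theta),\tag{9}$$

where $Q$ runs through the 2-traps. Restricting player 2 cannot lower the value, so "$\le$" holds.

For the converse we use the argument behind the easy initial states of Thuijsman and Vrieze [22]. Fix $\theta$, and let $y_\lambda(s)$ be optimal for player 2 in (8). Put $\mu_\lambda=\min_sv_\lambda(s)$ and $h_\lambda=(v_\lambda-\mu_\lambda)/\lambda\ge0$. Then, for all $s$ and $a$,

$$\langle\theta,g(s,a,y_\lambda)\rangle+(1-\lambda)\sum_{s'}q(s'\mid s,a,y_\lambda)\,h_\lambda(s')\le\mu_\lambda+h_\lambda(s).\tag{10}$$

Let $\lambda\to0$ along a sequence for which $y_\lambda\to y$ and $h_\lambda\to h\in[0,\infty]^S$. The $\mu_\lambda$ converge to $\mu=\min_sV(s,\theta)$. The set $Q=\{s\mid h(s)<\infty\}$ is not empty, because $\min_sh_\lambda(s)=0$.

For $s\in Q$ the right side of (10) stays bounded. Hence $q(s'\mid s,a,y)=0$ for all $a$ and all $s'\notin Q$. So $Q$ is a 2-trap and $y$ is a stationary strategy in $\Gamma_Q$. Dropping the nonnegative terms with $s'\notin Q$ in (10), we obtain in the limit

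$$\langle\theta,g(s,a,y)\rangle+\sum_{s'\in Q}q(s'\mid s,a,y)\,h(s')\le\mu+h(s),\qquad s\in Q .$$

Summed along a play, this shows that $y$ holds the expected average over $n$ dates to at most $\mu+n^{-1}\max_Qh$. Thus $V_Q(s,\theta)\le\mu$ on $Q$, and (9) follows. ∎

For a state $s$ let $w(s)$ be the lexicographic maximum of $w(\Gamma^R)$ over all 1-traps $R$ containing $s$. The set $S$ itself is one of them.

THEOREM 3. *In every finite zero-sum stochastic game, and for every initial state $s$, the following hold.*

(i) *Player 1 has a strategy such that, against every strategy, almost surely all cluster points of $\{\bar g_n\}$ are $\succeq w(s)$.*

(ii) *Player 2 has a strategy such that, against every strategy, with positive probability all cluster points of $\{\bar g_n\}$ are $\preceq w(s)$.*

(iii) *If $V(\cdot,\theta)$ is constant on $S$ for every $\theta\in\mathbf R^k_+$, then $w(s)=\operatorname{lex}V$, and (ii) holds with probability one.*

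*Proof.* Statement (i) is Lemma 4, applied to $\Gamma^R$ for a maximizing $R$.

For (ii), let $W$ be the event that all cluster points are $\preceq w(s)$. It is not affected by deleting finitely many dates. Call a state *good* if, starting from it, player 2 has a strategy that gives $W$ positive probability against every strategy. Let $R$ be the set of the other states, and suppose that $s\in R$.

Let $\tau_0$ be the following strategy. Player 2 chooses all actions with equal probability until a good state is reached, and then changes to a strategy witnessing that this state is good. Whenever a good state is reached with positive probability under $\tau_0$, the event $W$ has positive probability.

If at some state of $R$ every action of player 1 permitted an exit from $R$, then $\tau_0$ would show that this state is good. So $R$ is a 1-trap. It contains $s$, whence $w(\Gamma^R)\preceq w(s)$. By Lemma 4 there are a state $s^*\in R$ and a strategy $\tau_1$ that gives $W$ probability one in $\Gamma^R$ from $s^*$. Extend $\tau_1$ arbitrarily to $\Gamma$.

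Starting at $s^*$, let player 2 choose between $\tau_0$ and $\tau_1$ by a fair coin. By Kuhn's theorem this is equivalent to a behaviour strategy. Let $\sigma$ be any strategy of player 1.

If against $\tau_1$ it almost surely uses only actions of $\Gamma^R$, then $W$ has probability at least $1/2$. Otherwise there is a finite history of $\Gamma^R$, having positive probability, after which $\sigma$ gives positive weight to an action outside $\Gamma^R$. This history also has positive probability against $\tau_0$, and a good state is then reached with positive probability.

In both cases $W$ has positive probability. So $s^*$ is good, a contradiction. This proves (ii).

Under the hypothesis of (iii) we have $\min_sV=\max_sV$. By the first part of Lemma 4 and its version for player 2, both players secure $\operatorname{lex}V$ almost surely from every state. Comparison with (i) gives $w(s)\preceq\operatorname{lex}V$, and $R=S$ gives the reverse inequality. ∎

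The hypothesis of (iii) holds for games with one state and, more generally, when every pair of pure stationary strategies induces an irreducible chain (Hoffman and Karp [13]).

By (i) and (ii), player 1 can secure a vector $u$ almost surely exactly when $u\preceq w(s)$. For rational data this is decidable, since $w(s)$ is defined by a first-order formula over the reals. For a single payoff, with its largest possible value as threshold, such an alternative between almost sure and positive winning was proved by Chatterjee and Ibsen-Jensen [7]. The reduction to traps in the proof of (ii) is customary in that theory.

## 6. A note on the probability of securing a given vector.

For one real payoff, the expected lower limit and the expected upper limit of the averages lead to the same value in every finite stochastic game (Mertens and Neyman [14]). One might therefore hope to sharpen Theorem 3, so that the best probabilities with which the two players secure a given vector add up to at least one. This fails already for $k=2$.

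Take two absorbing states $s_+$ and $s_-$, with payoffs $(1,0)$ and $(-1,0)$, and two further states $s_1$, $s_2$. In these, player 1 chooses $a\in\{0,1\}$ and player 2 chooses *stay* or *move*. The payoffs and next states are as follows.

| state | payoff | stay | move, $a=0$ | move, $a=1$ |
|---|---|---|---|---|
| $s_1$ | $(a,-1)$ | $s_1$ | $s_2$ | $s_-$ |
| $s_2$ | $(-a,1)$ | $s_2$ | $s_1$ | $s_+$ |

THEOREM 4. *In this game, started at $s_1$, let $W^+$ be the event that all cluster points of $\{\bar g_n\}$ are $\succeq0$, and $W^-$ the event that all are $\preceq0$. With $\sigma$ and $\tau$ denoting strategies of players 1 and 2,*

$$\sup_\sigma\inf_\tau\mathbf P_{\sigma,\tau}(W^+)=0,\qquad\sup_\tau\inf_\sigma\mathbf P_{\sigma,\tau}(W^-)=0 .$$

*Proof.* Write $\bar g_n=(\alpha_n,\beta_n)$. Let $a_n$ be the action of player 1 at date $n$, and $p_n$ the conditional probability that $a_n=1$. The strong law for martingale differences and Lévy's conditional Borel–Cantelli lemma give, almost surely on the plays that are never absorbed,

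$$\frac1n\sum_{t\le n}(a_t-p_t)\to0,\qquad\sum_{n:\ \text{player 2 moves at }n}p_n<\infty .\tag{11}$$

We neglect null sets and fix $0<\varepsilon<1$.

Let $\sigma$ be given. During the $m$-th sojourn in $s_1$, player 2 moves at the first date $n\ge2$ with

$$\beta_{n-1}\le-\tfrac12,\qquad p_n\ge\alpha_{n-1}-\tfrac1m .\tag{12}$$

During the $m$-th sojourn in $s_2$, he moves at the first date with $p_n\le\varepsilon2^{-m}$. Then $s_+$ is reached with probability at most $\varepsilon$. We show that $W^+$ fails in all other cases. This is clear if $s_-$ is reached.

No sojourn in $s_1$ is infinite. Along such a sojourn we would have $\beta_n\to-1$ and, by (11), $\limsup\alpha_n\le\limsup p_n$, so that (12) would be met. If the $m$-th sojourn in $s_2$ is infinite, then $\limsup\alpha_n\le-\varepsilon2^{-m}<0$.

Finally, suppose there are infinitely many moves. By (11), $p_n\to0$ along the dates of the moves. Then (12) yields a cluster point with first component $\le0$ and second component $\le-1/2$. This proves the first equation.

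For the second, put $\rho_n=2^{-N_n}$, where $N_n$ is the number of dates $t<n$ with $\beta_t\ge1/2$. Player 1 uses $p_n=\varepsilon\rho_n$ in $s_1$ and $p_n=\rho_n$ in $s_2$. Let $\tau$ be arbitrary. We show that $W^-$ fails unless $s_-$ is reached. This is clear if $s_+$ is reached, so consider a play that is never absorbed.

If $N_n\to\infty$, then $\alpha_n\to0$ by (11), and $\beta_n\ge1/2$ infinitely often. So some cluster point is $\succ0$.

If $N_n$ is bounded, then $\rho_n$ is eventually a constant $\rho>0$, and by (11) there are only finitely many moves. The final state cannot be $s_2$, for then $\beta_n\to1$ and $N_n\to\infty$. So it is $s_1$, and $\bar g_n\to(\varepsilon\rho,-1)\succ0$.

It remains to bound the probability of $s_-$. The first move from $s_1$ leads there with probability at most $\varepsilon$. The $(m+1)$-st move from $s_1$ can only follow the $m$-th move from $s_2$, and $\rho_n$ does not increase. Hence the probability of entering $s_-$ at the former move is at most $\varepsilon$ times the probability of entering $s_+$ at the latter. Summing over $m$,

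$$\mathbf P_{\sigma,\tau}(W^-)\le\mathbf P_{\sigma,\tau}(s_-\text{ is reached})\le\varepsilon+\varepsilon\,\mathbf P_{\sigma,\tau}(s_+\text{ is reached})\le2\varepsilon .\qquad∎$$
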